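# The Tragedy of the Commons When Every Population Chooses Its Own Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In feedback-evolving games, a common resource survives when enough of its users follow a suitable incentive policy. Existing multi-population models take these policies as given. We study the game in which each of $M$ heterogeneous populations has a high-level agent that chooses both a policy and a capped extraction rate, in order to maximize its long-run harvest. Policies are either greedy or respond to scarcity in a stabilizing way, and no single population can offset all the others. We determine exactly which resource levels occur in pure Nash equilibria that give every population a positive harvest. For parameters in a fixed compact range, and under the usual monotonicity assumption on policies, the best such level is of order $1/M$, although cooperating agents could keep the resource almost full. When that assumption is relaxed, the best level stays away from zero if and only if policies may *penalize* mutual cooperation with a strength at least proportional to $M$. Every one of these levels is attained by a globally convergent equilibrium that withstands arbitrary time-varying deviations.

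## I. Introduction

Users of a shared resource can ruin it by acting in their own interest [1]. Feedback-evolving games model this by letting the state of the resource change the payoffs that drive its consumption [2], [3]. Their main lesson is that the outcome depends on the *environmental policy*, meaning the incentives that individuals face when the resource is scarce.

When several jurisdictions share a resource, each sets its own policy. Paarporn and Nelson [4] named the strategic selection of these policies as an understudied problem. They analyzed one greedy population exploiting one responsible population. Vahmian and Paarporn [5] let $M$ greedy populations compete over extraction rates. They found that if the responsible policy rewards mutual cooperation, the resource level in the symmetric equilibrium has a positive limit as $M\to\infty$. In both models, the policies and the identity of the responsible population are fixed in advance.

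In this paper, every high-level agent chooses its own policy as well as its extraction rate, and maximizes its long-run harvest. We ask whether anyone then chooses to be responsible, and how much of the resource such choices preserve.

Our primary contribution is an exact answer for any number of heterogeneous populations (Theorem IV.1). We assume that policies are greedy or responsive (Definition 1), and that no single population can offset all the others (Assumption 2). The resource levels of pure Nash equilibria with positive harvests for all agents are then the solutions of one scalar inequality.

The answer is simplest when policies obey the monotonicity assumption of [4], [5], and each population's temptation to consume an abundant resource is frequency independent. The best level is then exactly $1/k$. Here $k\ge2$ counts the populations above an explicit size threshold, and $k=M$ for identical populations.

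We also prove the following.

- Each equilibrium level is attained by a profile against which no time-varying deviation is profitable (Lemma IV.4).
- Admitting destabilizing policies adds no new levels among linearly stable steady-state equilibria (Theorem IV.2).
- For parameters in a compact range, the best level tends to zero if and only if the permitted penalty on mutual cooperation is $o(M)$ (Proposition V.1).
- For such parameters and monotone policies, adding a committed responsible population, as in [5], leaves the level $O(1/M)$ in every equilibrium with positive harvests (Proposition V.2).

The averted tragedy of [5] therefore depends on the greedy agents being unable to change their policies.

**Related works:** The closest papers are [4] and [5]. Policy design by a single planner is studied in [6], and a general hierarchy of decision-makers for population games in [7]. Norberg and Anderies [8] locate the attractor of a heterogeneous commons by intersecting two monotone curves, with policies imposed from outside.

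Several ideas below come from elsewhere. The steady states of our game form a supply function game, whose first-order condition and multiplicity of equilibria are known from Klemperer and Meyer [9]. That state-dependent behavior invites free riding goes back at least to Fershtman and Nitzan [10], and [11] studies the inefficient choice of policy instruments by countries. Free riding by small members is a theme of [12]. Our Lyapunov function is of Volterra type [13], and we bound time averages by a dissipation inequality, as in [14]. What is new is the link between these ideas and feedback-evolving games. The payoff matrices force a minimum responsiveness to scarcity, and we compute the exact ceiling that this places on the resource.

Section II treats one population. Section III defines the game and proves that the low-level dynamics converge. Section IV characterizes the equilibrium levels, and Section V draws the consequences.

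## II. Preliminary: single population

Let $x\in[0,1]$ be the fraction of low consumers in a population, and $n\in[0,1]$ the resource level. As in [2], behavior follows $\dot x=x(1-x)g(x,n)$, where

$$
g(x,n)=(1-n)\big[(1-x)s+xr\big]-n\big[(1-x)p+xq\big]. \tag{1}
$$

In the notation of [5], $(s,r)=(\delta_{SP0},\delta_{RT0})$ and $(p,q)=(\delta_{PS1},\delta_{TR1})$. The pair $(s,r)$ is the policy. It specifies the advantage of unilateral cooperation, $s$, and of mutual cooperation, $r$, when the resource is depleted.

**Assumption 1.** In every population, $p,q>0$.

**Definition 1.** Fix $\beta\ge0$. A policy is *greedy* if $s,r<0$. It is *responsive* if

$$
s>0\quad\text{and}\quad-\beta q\le r<\frac qp\,s .
$$

The upper bound excludes the policies that cause oscillations in [2]. The number $\beta$ limits the penalty on mutual cooperation. For $\beta=1$, the lower bound says that $\partial g/\partial n\le0$, which is the monotonicity assumption of [4], [5] with its boundary included. Every responsible policy of [5] is then responsive.

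Throughout, $u=n/(1-n)$ denotes the odds of the resource level under discussion. Define

$$
\gamma(x):=x+(1-x)\frac pq,\qquad \lambda_\beta(n):=\frac{u(1+u)}{u+\beta}.
$$

The function $\lambda_\beta$ is strictly increasing on $(0,1)$, and $\lambda_1(n)=u$.

**Lemma II.1.** *Fix a responsive policy. For each $n\in[0,1]$ there is a unique $X(n)\in[0,1]$ such that*

$$
(x-X(n))\,g(x,n)<0\quad\text{for all }x\ne X(n). \tag{2}
$$

*The function $X$ is continuous and nonincreasing, with $X(1)=0$. Wherever $n$ and $x=X(n)$ lie in $(0,1)$, it is smooth, and the elasticity of high consumption satisfies*

$$
\eta:=n\frac{d}{dn}\log(1-X(n))=\gamma(x)\frac{u(1+u)}{u-r/q}\ \ge\ \gamma(x)\lambda_\beta(n)>0. \tag{3}
$$

*Proof.* The case $n=1$ is immediate. For $n<1$, write

$$
g=(1-n)\big[(1-x)(s-pu)-x(qu-r)\big].
$$

Since $r/q<s/p$, property (2) holds with $X=1$ if $u\le r/q$, and with $X=0$ if $u\ge s/p$. In between, it holds with

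$$
1-X=\frac{qu-r}{(qu-r)+(s-pu)}.
$$

The logarithmic derivative of this expression in $u$ is $[q-(q-p)(1-x)]/(qu-r)=q\gamma(x)/(qu-r)$. Now use $n\,du/dn=u(1+u)$ and $r\ge-\beta q$. ∎

Inequality (3) drives our results. A population with both kinds of consumers always cuts back when the resource falls, and the other agents can profit from this.

For the dynamics, put $D(x):=g(x,0)-g(x,1)$ and $R(x):=g(x,0)/D(x)$. For any policy, wherever $D\neq0$,

$$
g(x,n)=D(x)\big(R(x)-n\big),\qquad R'(x)=-\frac{Y}{D(x)^2},\qquad Y:=qs-pr. \tag{4}
$$

**Lemma II.2.** *Fix a responsive policy. There is a closed interval $J\subseteq[0,1]$ that contains every $X(n)$ and on which $D>0$. For any resource path $n(t)$ and any $x(0)\in(0,1)$, the state $x(t)$ enters $J$ in finite time and stays there. From then on, for each $\xi\in J$, the nonnegative function*

$$
\Phi(x;\xi):=\int_\xi^x\frac{y-\xi}{y(1-y)D(y)}\,dy
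$$

*satisfies*

$$
\frac{d}{dt}\Phi(x;\xi)=(x-\xi)\big(R(x)-n\big). \tag{5}
$$

*Proof.* Let $m=\min\{p,q\}$, so that $g(x,1)\le-m$. Take $J=\{x\in[0,1]:g(x,0)\ge-m/2\}$. This is an interval containing $0$, and $D\ge m/2$ on it. If $X(n)>0$, then $g(X(n),n)\ge0$, which forces $g(X(n),0)\ge0$. So every $X(n)$ lies in $J$.

To the right of $J$ we have $g\le-m/2$ for all $n$, which gives entry and invariance. The integral is finite even when $\xi\in\{0,1\}$, because the factor $y-\xi$ cancels the singularity there. Identity (5) follows from (4). ∎

Under a greedy policy, $g$ is bounded above by a negative constant, so $x(t)\to0$ exponentially. In that case we set $X\equiv0$.

## III. Model: Policy game with multiple populations

Consider populations $i\in\mathcal M=\{1,\dots,M\}$ with extraction rates $\alpha_i>0$ and restoration rates $\theta_i>0$. The objects of Section II now carry a subscript $i$. The dynamics are

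$$
\dot x_i=x_i(1-x_i)g_i(x_i,n),\qquad
\dot n=\epsilon n(1-n)\sum_{i}\big(\theta_ix_i-\alpha_i(1-x_i)\big), \tag{6}
$$

with $\epsilon>0$ and an initial state in $(0,1)^{M+1}$.

Define the *load* $e_i:=(\alpha_i+\theta_i)(1-x_i)$ and the total $\Theta:=\sum_i\theta_i$. The sum in (6) equals $\Theta-\sum_ie_i$. For $\nu\in[0,1)$ we therefore have

$$
\Psi(n;\nu):=\frac1\epsilon\int_\nu^n\frac{y-\nu}{y(1-y)}\,dy\ge0,\qquad
\frac{d}{dt}\Psi(n;\nu)=(n-\nu)\Big(\Theta-\sum_ie_i\Big). \tag{7}
$$

Let $E_i(\nu):=(\alpha_i+\theta_i)(1-X_i(\nu))$ and $E:=\sum_iE_i$. These functions are continuous and nondecreasing, and $E(1)>\Theta$. Call $\nu$ a *balancing level* if $E(\nu)=\Theta$, or if $\nu=0$ and $E(0)>\Theta$. A balancing level always exists, and it is less than $1$.

**Lemma III.1.** *Suppose each policy is greedy or responsive. Then every interior trajectory of (6) converges to a point $(x^*,n^*)$, where $n^*$ is a balancing level and $x_i^*=X_i(n^*)$.*

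*Proof.* Take a balancing level $\nu$, and put $\xi_i=X_i(\nu)$ and $\omega_i=\alpha_i+\theta_i$. Let $\mathcal R$ be the set of responsive populations. Once each of them has entered its interval $J_i$, define

$$
V=\Psi(n;\nu)+\sum_{i\in\mathcal R}\omega_i\Phi_i(x_i;\xi_i)\ge0.
$$

By (4), (5) and (7),

$$
\dot V=\sum_{i\in\mathcal R}\omega_i\frac{(x_i-\xi_i)g_i(x_i,\nu)}{D_i(x_i)}+(n-\nu)\big(\Theta-E(\nu)\big)+(n-\nu)\sum_{i\notin\mathcal R}\omega_ix_i .
$$

Each term of the first sum is nonpositive by (2). The middle term is nonpositive because $\nu$ is balancing, and the last term is integrable in time. Hence $V$ converges, and each term of the first sum is integrable.

These terms are also Lipschitz in time, so they tend to zero (Barbalat's lemma). By (2), $x_i\to\xi_i$. It follows that $\Psi(n(t);\nu)$ converges.

The function $\Psi(\cdot\,;\nu)$ takes each value at most twice and diverges at $1$. The limit set of $n(t)$ is connected, so $n(t)\to n^*$ for some $n^*\in[0,1)$.

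If $\xi_i<X_i(n^*)$, then $g_i(\xi_i,n^*)>0$, which would send $x_i$ to $1$. The opposite inequality is excluded in the same way, so $\xi_i=X_i(n^*)$. Finally, the derivative of $\log(n/(1-n))$ tends to $\epsilon(\Theta-E(n^*))$. This limit must vanish if $n^*>0$, and cannot be positive if $n^*=0$. ∎

### Hierarchical policy game

Agent $i$ chooses a rate $\alpha_i\in(0,\hat\alpha_i]$ and a greedy or responsive policy $(s_i,r_i)$. The cap $\hat\alpha_i$, the parameters $\theta_i,p_i,q_i$, and the initial state are fixed. The agent's utility is its population's long-run harvest,

$$
U_i:=\lim_{T\to\infty}\frac1T\int_0^T\alpha_i(1-x_i)\,n\,dt=\alpha_i(1-x_i^*)\,n^*. \tag{8}
$$

For a greedy population this is $\alpha_in^*$, the utility used in [4], [5]. We call the resulting game the *policy game* $\mathcal P_\beta$, and consider its pure Nash equilibria.

**Definition 2.** An equilibrium is *sustaining* if $U_i>0$ for all $i$. Its *level* is $n^*$.

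**Table I: Derived parameters**

| Symbol | Definition | Meaning |
|---|---|---|
| $w_i$ | $\hat\alpha_i+\theta_i$ | size, or largest load, of population $i$ |
| $w_{\max}$ | $\max_i w_i$ | largest size |
| $c_i$ | $\hat\alpha_i/w_i$ | largest extraction per unit load |
| $A$ | $\sum_i\hat\alpha_i$ | total extraction capacity |
| $\underline\gamma,\ \overline\gamma$ | $\min_i\min\{1,p_i/q_i\},\ \max_i\max\{1,p_i/q_i\}$ | bounds on every $\gamma_i(x)$ |

With the notation of Table I, we have at all times

$$
\alpha_i(1-x_i)=\frac{\alpha_i}{\alpha_i+\theta_i}\,e_i\le c_ie_i,\qquad 0\le e_i\le w_i. \tag{9}
$$

**Assumption 2.** No population can offset all the others. That is, $\theta_i<\sum_{j\ne i}\hat\alpha_j$, or equivalently $w_i<A$, for every $i$.

This holds whenever there are sufficiently many populations of comparable capacity.

## IV. Analysis and Main Results

We first identify what an agent can obtain against fixed opponents. Its *residual load* at level $\nu$ is

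$$
L_i(\nu):=\Theta-\sum_{j\ne i}E_j(\nu).
$$

**Lemma IV.1.** *If $\nu\in(0,1)$ and $0<L_i(\nu)<w_i$, then agent $i$ has a responsive strategy with utility $c_i\,\nu L_i(\nu)$.*

*Proof.* Put $x=1-L_i(\nu)/w_i$, and choose

$$
\alpha_i=\hat\alpha_i,\qquad r_i=0,\qquad s_i=\frac{\nu}{1-\nu}\Big(p_i+\frac{x}{1-x}q_i\Big). \tag{10}
$$

Then $X_i(\nu)=x$, so $E(\nu)=\Theta$. By (3), $E$ is strictly increasing near $\nu$, so $\nu$ is the only balancing level. Apply Lemma III.1. ∎

**Lemma IV.2.** *Consider an equilibrium with $n^*>0$ and limiting loads $e_i^*$. Let $I=\{i:0<x_i^*<1\}$.*

*1) If $x_i^*<1$, then $\alpha_i=\hat\alpha_i$.*

*2) If $I\neq\emptyset$, then $x_i^*<1$ for all $i$, and $|I|\ge2$. Moreover, the number $S:=\sum_{j\in I}\eta_je_j^*$ satisfies*

$$
(1+\eta_i)e_i^*=S\ \ (i\in I),\qquad w_i\le S\ \ (i\notin I),\qquad(|I|-1)S=\Theta-\sum_{i\notin I}w_i. \tag{11}
$$

*Proof.* Since $n^*>0$, we have $L_i(n^*)=e_i^*$ for all $i$.

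If $x_i^*<1$ and $\alpha_i<\hat\alpha_i$, then $0<e_i^*<w_i$, and the first inequality in (9) is strict. Lemma IV.1 with $\nu=n^*$ gives a profitable deviation. This proves item 1.

Now let $I\ne\emptyset$. If $x_i^*=1$, then $U_i=0$ and $L_i(n^*)=0$. By (3), $L_i(\nu)$ is small and positive for $\nu$ just below $n^*$, so Lemma IV.1 gives a positive utility. Hence all $x_i^*<1$, and all rates are at their caps. The balance condition now reads $\sum_{i\in I}w_ix_i^*=A$, so $|I|\ge2$ by Assumption 2.

For $j\notin I$ we have $E_j(\nu)\le w_j=e_j^*$, with equality when $\nu\ge n^*$. Thus

$$
L_i(\nu)\ \ge\ \tilde L_i(\nu):=e_i^*-\sum_{j\in I\setminus\{i\}}\big(E_j(\nu)-e_j^*\big), \tag{12}
$$

again with equality when $\nu\ge n^*$. The function $\tilde L_i$ is smooth near $n^*$.

**Case 1: $i\in I$.** Lemma IV.1 applies to all $\nu$ near $n^*$, so $\nu\tilde L_i(\nu)$ has a local maximum at $n^*$. Its derivative there is $e_i^*-(S-\eta_ie_i^*)$, which must vanish.

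**Case 2: $i\notin I$.** Lemma IV.1 applies to $\nu$ just above $n^*$. The derivative of $\nu\tilde L_i(\nu)$ at $n^*$, which equals $w_i-S$, is therefore nonpositive.

Summing the equalities of Case 1 gives $\sum_{i\in I}e_i^*=(|I|-1)S$. This is the last identity in (11). ∎

Dividing $S=\sum_{i\in I}\eta_ie_i^*$ by $S$ and using (11) gives

$$
\sum_{i\in I}\frac{\eta_i}{1+\eta_i}=1. \tag{13}
$$

So the populations that restrain themselves share a fixed budget of responsiveness. By (3), the least that each can spend grows with the resource level. The next lemma defines the constants that determine where the budget runs out.

**Lemma IV.3.** *1) There is a unique $S^*\in(0,w_{\max})$ with*

$$
\sum_i\min\{w_i,S^*\}=\Theta+S^*. \tag{14}
$$

*Let $\mathcal K:=\{i:w_i>S^*\}$ and $k:=|\mathcal K|$. Then $k\ge2$, $k>A/w_{\max}$, and*

$$
(k-1)S^*=\Theta-\sum_{i\notin\mathcal K}w_i. \tag{15}
$$

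*2) For $i\in\mathcal K$, the function*

$$
\ell_i(e):=\frac{S^*-e}{e\,\gamma_i(1-e/w_i)}
$$

*is a decreasing bijection from $(0,S^*)$ onto $(0,\infty)$. There is a unique $\Lambda>0$ with*

$$
\sum_{i\in\mathcal K}\ell_i^{-1}(\Lambda)=(k-1)S^*, \tag{16}
$$

*and it satisfies*

$$
\frac1{\overline\gamma\,(k-1)}\le\Lambda\le\frac1{\underline\gamma\,(k-1)}. \tag{17}
$$

*Proof.* The function $S\mapsto\sum_i\min\{w_i,S\}-S-\Theta$ is concave. It equals $-\Theta<0$ at $0$, and $A-w_{\max}>0$ at $w_{\max}$. It therefore has exactly one zero in between, and its right derivative $k-1$ there is positive. Identity (15) restates (14). It gives $\sum_{i\in\mathcal K}w_i=A+(k-1)S^*>A$, so $k>A/w_{\max}$.

The function $G(e)=\gamma_i(1-e/w_i)$ is affine and positive on $[0,w_i]$. The ratio $(S^*-e)/G(e)$ has derivative $-G(S^*)/G(e)^2<0$, so $\ell_i$ decreases from $\infty$ to $0$. The left side of (16) thus decreases continuously from $kS^*$ to $0$, which determines $\Lambda$.

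Finally, $\ell_i^{-1}(\Lambda)=S^*/(1+\Lambda G_i)$ for some $G_i\in[\underline\gamma,\overline\gamma]$. Hence $\sum_{i\in\mathcal K}(1+\Lambda G_i)^{-1}=k-1$, and (17) follows. ∎

We next construct equilibria, and test them against a much larger class of deviations than the game allows. A *time-varying deviation* of agent $i$ is any pair of measurable functions $\alpha_i(t)\in[0,\hat\alpha_i]$ and $x_i(t)\in[0,1]$, with all other variables still following (6). This includes every fixed or feedback policy, and even direct control of the population.

**Lemma IV.4.** *Let $n^*\in(0,1)$ have odds $u$. Suppose the loads $e_i^*\in(0,S^*)$, $i\in\mathcal K$, satisfy*

$$
\sum_{i\in\mathcal K}e_i^*=(k-1)S^*,\qquad \ell_i(e_i^*)\ge\lambda_\beta(n^*). \tag{18}
$$

*Set every rate to its cap, and give greedy policies to the populations outside $\mathcal K$. For $i\in\mathcal K$, put $x_i^*=1-e_i^*/w_i$ and*

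$$
r_i=q_iu-\frac{q_iu(1+u)}{\ell_i(e_i^*)},\qquad s_i=p_iu+\frac{x_i^*}{1-x_i^*}(q_iu-r_i). \tag{19}
$$

*From every interior initial state, this profile is a sustaining equilibrium with level $n^*$. Moreover, every time-varying deviation of any agent $i$ satisfies*

$$
\limsup_{T\to\infty}\frac1T\int_0^T\alpha_i(1-x_i)\,n\,dt\le U_i. \tag{20}
$$

*Proof.* **Step 1: The outcome.** Let $i\in\mathcal K$. We have $r_i/q_i<u<s_i/p_i$, and (18) gives $r_i\ge-\beta q_i$. So the policy is responsive. By construction $X_i(n^*)=x_i^*$, and (3) gives

$$
n^*E_i'(n^*)=\eta_ie_i^*=S^*-e_i^*. \tag{21}
$$

Put $e_i^*=w_i$ for $i\notin\mathcal K$. By (15) and (18), $E(n^*)=\Theta$, and by (21) no other level is balancing. Lemma III.1 gives convergence from every interior state, with $U_i=c_ie_i^*n^*>0$ for all $i$.

**Step 2: A pointwise inequality.** Fix $j\in\mathcal K$ and drop its subscript. Since $S^*<w$,

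$$
(1-x^*)\ell(e^*)=\frac{S^*-e^*}{w\gamma(x^*)}<\frac{x^*}{\gamma(x^*)}<1.
$$

Consequently,

$$
s-r=(p-q)u+\frac{qu(1+u)}{(1-x^*)\ell(e^*)}>0.
$$

Write $e=w(1-x)$, so that $g(x,0)=r+(s-r)e/w$. The function $(S^*-e)R(x)-(S^*-e^*)n^*$ vanishes at $e^*$. So does its derivative in $e$, because $dR/de=1/E_j'(n^*)$ there and (21) holds. Multiplied by $D(x)$, this function is a quadratic in $e$ with leading coefficient $-(s-r)/w$. Hence, for all $x\in J$,

$$
(S^*-e)R(x)=(S^*-e^*)n^*-\frac{(s-r)(e-e^*)^2}{wD(x)}\le(S^*-e^*)n^*. \tag{22}
$$

**Step 3: A dissipation inequality.** For $j\in\mathcal K$, let $\zeta_j=1-S^*/w_j$. Then $\zeta_j\in(0,x_j^*)\subseteq J_j$, and $S^*-e_j=w_j(x_j-\zeta_j)$. Once $x_j$ has entered $J_j$, (5) and (22) give

$$
(S^*-e_j)\,n\le(S^*-e_j^*)\,n^*-w_j\frac{d}{dt}\Phi_j(x_j;\zeta_j).
$$

This holds along any resource path. Since $\Phi_j\ge0$,

$$
\int_0^T(S^*-e_j)\,n\,dt\le T(S^*-e_j^*)\,n^*+O(1), \tag{23}
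$$

where $O(1)$ is bounded as $T\to\infty$.

Now let agent $i$ use a time-varying deviation. Integrating (7) with $\nu=0$ and using $\Psi\ge0$ gives

$$
\int_0^Te_in\,dt\le\int_0^T\Big(\Theta-\sum_{j\ne i}e_j\Big)n\,dt+O(1). \tag{24}
$$

Below, $\rho(t)=\sum_{j\notin\mathcal K,\,j\ne i}w_jx_j(t)$, which decays exponentially. We also use $\sum_{j\in\mathcal K}(S^*-e_j^*)=S^*$, which follows from (18).

**Case 1: $i\in\mathcal K$.** By (15),

$$
\Theta-\sum_{j\ne i}e_j=\sum_{j\in\mathcal K\setminus\{i\}}(S^*-e_j)+\rho.
$$

Then (23) and (24) give $\int_0^Te_in\,dt\le Te_i^*n^*+O(1)$.

**Case 2: $i\notin\mathcal K$.** Now (15) gives

$$
\Theta-\sum_{j\ne i}e_j=\sum_{j\in\mathcal K}(S^*-e_j)-(S^*-w_i)+\rho,
$$

and therefore

$$
\int_0^Te_in\,dt+(S^*-w_i)\int_0^Tn\,dt\le TS^*n^*+O(1).
$$

Since $S^*\ge w_i\ge e_i$, the left side is at least $(S^*/w_i)\int_0^Te_in\,dt$. Again $\int_0^Te_in\,dt\le Te_i^*n^*+O(1)$.

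In both cases, (9) yields (20). Every deviation in $\mathcal P_\beta$ induces a time-varying deviation, so the profile is an equilibrium. ∎

We can now state the main result.

**Theorem IV.1.** *Let Assumptions 1 and 2 hold, let $\beta\ge0$, and fix any interior initial state. Define $\Lambda$ by (16).*

*1) A number $n\in(0,1)$ is the level of a sustaining equilibrium of $\mathcal P_\beta$ if and only if*

$$
\lambda_\beta(n)=\frac{n}{(1-n)\big(n+\beta(1-n)\big)}\le\Lambda. \tag{25}
$$

*For $\beta=1$, the best level is $\Lambda/(1+\Lambda)$. If also $p_i=q_i$ for all $i$, it is exactly $1/k$.*

*2) Each level satisfying (25) is attained by a profile in which the populations in $\mathcal K$ are responsive and the rest are greedy. From every interior state, this profile converges to that level and admits no profitable time-varying deviation.*

*3) An equilibrium with $n(t)\to0$ always exists. If no subset of the sizes $w_i$ sums exactly to $\Theta$, then every equilibrium is either sustaining or has $n(t)\to0$.*

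*Proof.* If (25) holds, the loads $e_i^*=\ell_i^{-1}(\Lambda)$ satisfy (18). Lemma IV.4 then proves item 2 and the sufficiency in item 1.

Conversely, take a sustaining equilibrium, and write $\lambda=\lambda_\beta(n^*)$. All $x_i^*$ are less than $1$, and by balance they are not all $0$. So $I\ne\emptyset$, and (11) holds. From (14),

$$
\Theta+S^*\le|I|S^*+\sum_{i\notin I}w_i.
$$

Comparing with the last identity in (11) gives $S\le S^*$. Every $i\in\mathcal K$ then has $w_i>S$, so $\mathcal K\subseteq I$ by (11).

For $i\in\mathcal K$, (3) and (11) give

$$
e_i^*\big(1+\lambda\gamma_i(x_i^*)\big)\le S\le S^*,
$$

which means $e_i^*\le\ell_i^{-1}(\lambda)$. By balance and (15),

$$
\sum_{i\in\mathcal K}\ell_i^{-1}(\lambda)\ge\sum_{i\in\mathcal K}e_i^*\ge\Theta-\sum_{i\notin\mathcal K}w_i=(k-1)S^*.
$$

Hence $\lambda\le\Lambda$. The two special cases follow from $\lambda_1(n)=n/(1-n)$ and (17).

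For item 3, let every agent be greedy with its rate at the cap. By Assumption 2, $n(t)\to0$ after any unilateral deviation, so this is an equilibrium.

Now take any equilibrium with $n^*>0$. If $I\neq\emptyset$, it is sustaining by Lemma IV.2. If $I=\emptyset$, item 1 of that lemma and balance give $\sum_{i:\,x_i^*=0}w_i=\Theta$, which was excluded. ∎

Responsibility can therefore arise from self-interest. The best level is reached when the large populations restrain themselves and those of size at most $S^*$ free ride.

If $\mathcal K=\mathcal M$, the proof gives $I=\mathcal M$ and $S=S^*$, and then (3) and (11) determine the policies from the outcome. In that case Lemma IV.4 lists *all* sustaining equilibria, including the asymmetric ones.

One might hope to do better with policies that create tipping points or oscillations. To test this, enlarge the strategy sets to contain all greedy policies and all $(s_i,r_i)$ with $r_i\ge-\beta q_i$. Trajectories need no longer converge, so we evaluate stable fixed points, in the spirit of [5].

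A *stable outcome* of a profile is a fixed point of (6) with $n\in(0,1)$ whose Jacobian is Hurwitz. It is a *steady-state equilibrium* if no agent can change its own strategy so as to obtain a stable outcome with a larger harvest.

**Theorem IV.2.** *Under Assumptions 1 and 2, the levels of steady-state equilibria of the enlarged game are exactly the solutions $n\in(0,1)$ of (25).*

*Proof.* Consider a fixed point with $n^*\in(0,1)$, and let $I=\{j:0<x_j^*<1\}$. For $j\notin I$, row $j$ of the Jacobian vanishes except for its diagonal entry $(1-2x_j^*)g_j(x_j^*,n^*)$. We call these entries the boundary eigenvalues.

For $j\in I$, the equation $g_j(x_j^*,n^*)=0$ gives $D_j(x_j^*)=-g_j(x_j^*,1)/(1-n^*)>0$. By (4), the remaining block of the Jacobian has characteristic polynomial

$$
P(z)=f(z)\prod_{j\in I}(z+a_j),\qquad f(z)=z+\sum_{j\in I}\frac{b_j}{z+a_j},
$$

where

$$
a_j=\frac{x_j^*(1-x_j^*)Y_j}{D_j(x_j^*)},\qquad b_j=\epsilon n^*(1-n^*)(\alpha_j+\theta_j)x_j^*(1-x_j^*)D_j(x_j^*)>0.
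$$

Stability requires $I\ne\emptyset$. If $I\neq\emptyset$ and all $a_j>0$, then $\operatorname{Re}f(z)>0$ whenever $\operatorname{Re}z\ge0$. This proves the following criterion.

(∗) If $I\ne\emptyset$, every population in $I$ is responsive, and the boundary eigenvalues are negative, then the fixed point is a stable outcome.

**Sufficiency.** The outcome of Lemma IV.4 is stable by (∗). Any stable outcome after a deviation attracts some interior state, so (20) bounds the deviator's harvest there.

**Necessity.** Take a steady-state equilibrium. We claim that $a_j>0$ for all $j\in I$.

At most one $a_j$ is nonpositive. Indeed, two equal nonpositive values make $-a_j\ge0$ a root of $P$. Two distinct ones give a zero of $f$ between consecutive poles in $[0,\infty)$.

Suppose that $a_1\le0$. The block has negative trace, so some $i\in I$ has $a_i>0$. By a small change of $s_i$, agent $i$ can make any point near $(x_i^*,n^*)$ a zero of $g_i$. Any nearby fixed point created in this way is still stable, by continuity.

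**Case 1: $a_1=0$.** By (4), $g_1(x,n^*)=0$ for all $x$ near $x_1^*$. Agent $i$ can create a fixed point at level $n^*$ where its load is slightly larger and that of population 1 is smaller by the same amount. This is profitable.

**Case 2: $a_1<0$.** For $j\in I$, let $E_j(\nu)$ be the load along the local branch of $g_j=0$. By (4), $b_j/a_j=\epsilon n^*(1-n^*)E_j'(n^*)$. Stability gives $P(0)>0$, hence $f(0)<0$, and so $\sum_{j\in I}E_j'(n^*)<0$. Since $E_i'(n^*)>0$, the total load of the other populations is strictly decreasing in $\nu$. Agent $i$ can therefore raise both the level and its own load, which is profitable.

This proves the claim. For each $j\in I$ we now have $Y_j>0$ and $g_j(x_j^*,0)=n^*D_j(x_j^*)>0$. These force $s_j>0$, so the policy is responsive.

For $j\notin I$, define $E_j(\nu):=e_j^*$. The boundary eigenvalues stay negative for $\nu$ near $n^*$. By (∗), the deviation (10) then produces a stable outcome, so Lemma IV.1 holds for these $\nu$. The proof of Lemma IV.2 uses no other deviations. Hence (11) holds, and (25) follows as in Theorem IV.1. ∎

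## V. Impact of equilibrium policies

A low equilibrium level harms every agent. Take a sustaining equilibrium and any $\nu\in(n^*,1)$. Give the populations in $I$ the policies (10) with $x=x_i^*$, and let the others be greedy. The loads are unchanged and the level becomes $\nu$, so every utility is multiplied by $\nu/n^*$. Cooperation could thus improve all harvests by a factor arbitrarily close to $1/n^*$.

We now let the number of populations grow. Write $\bar n_M$ for the best level of a sustaining equilibrium, with $\bar n_M=0$ if there is none.

**Proposition V.1.** *Let $M\to\infty$ with all $\hat\alpha_i,\theta_i,p_i,q_i$ in a fixed compact subset of $(0,\infty)$, and let $\beta=\beta_M$.*

1. *If $\beta_M=1$, then $M\bar n_M$ lies between two positive constants for all large $M$.*
2. *If $\beta_M=0$, there is no sustaining equilibrium for large $M$.*
3. *We have $\bar n_M\to0$ if and only if $\beta_M/M\to0$. We have $\bar n_M\to1$ if and only if $\beta_M/M\to\infty$. The same holds along subsequences.*

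*Proof.* Assumption 2 holds for large $M$. Since $A/w_{\max}<k\le M$, (17) shows that $M\Lambda$ lies between two positive constants. Item 1 follows. So does item 2, because $\lambda_0>1$.

For item 3, write (25) as $u(1+u)\le\Lambda u+\Lambda\beta_M$. If $\Lambda\beta_M\to0$, every fixed $u>0$ eventually fails this inequality. Along a subsequence where $\Lambda\beta_M$ is bounded away from zero, some fixed $u>0$ satisfies it.

If $\Lambda\beta_M\to\infty$, every fixed $u$ eventually satisfies it. Along a subsequence where $\Lambda\beta_M$ is bounded above, its solutions are bounded. The monotonicity of $\lambda_\beta$ completes the proof. ∎

With fixed policies, rewarding mutual cooperation ($r>0$) is what preserves the resource in [5]. With strategic policies, such rewards are rare. If $i\in I$ has $r_i\ge0$, then $\eta_i>\underline\gamma$ by (3). By (13), fewer than $1+1/\underline\gamma$ members of $I$ can use such a policy in a sustaining equilibrium, whatever $M$ is.

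A strong penalty on mutual cooperation, paired with a strong reward for unilateral cooperation, acts like a quota. It holds the fraction of low consumers nearly constant, so an agent who consumes more cannot expect the others to make up the difference.

The next result returns to the setting of [5]. Add a nonstrategic population $0$ with fixed rates $\alpha_0,\theta_0$ and any fixed responsive policy.

**Proposition V.2.** *Suppose $A>\theta_0+w_{\max}$, where $A$, $w_{\max}$ and $\underline\gamma$ refer to the $M$ strategic populations. Every equilibrium in which all strategic agents have positive utility satisfies*

$$
\lambda_\beta(n^*)\le\frac{w_{\max}}{\underline\gamma\,(A-\theta_0-w_{\max})}.
$$

*For $\beta=1$ and parameters as in Proposition V.1, this gives $n^*=O(1/M)$.*

*Proof.* Lemmas III.1 and IV.1 apply to the $M+1$ populations. As in Lemma IV.2, all strategic rates are at their caps. Let $I$ be the set of strategic populations with $0<x_i^*<1$. Balance gives $\sum_{i\in I}w_ix_i^*\ge A-\theta_0$, so $|I|\ge(A-\theta_0)/w_{\max}>1$.

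Because $E_0$ is nondecreasing, (12) still holds for $\nu\le n^*$. Deviations to levels just below $n^*$ then give

$$
e_i^*\ge\sum_{j\in I\setminus\{i\}}\eta_je_j^*\qquad(i\in I).
$$

Choose the $i$ with the smallest load and apply (3). This yields $1\ge(|I|-1)\,\underline\gamma\,\lambda_\beta(n^*)$. ∎

For identical populations, all constants are explicit. Assumption 2 reads $\theta<(M-1)\hat\alpha$, and

$$
S^*=\frac{M\theta}{M-1},\qquad k=M,\qquad\Lambda=\frac1{(M-1)\gamma^*},\qquad\gamma^*=\frac{\hat\alpha q+\theta p}{(\hat\alpha+\theta)q}.
$$

For $\beta=1$, the best level is therefore

$$
\bar n_M=\frac1{1+(M-1)\gamma^*}.
$$

In the equilibrium attaining it, $x_i^*=\hat\alpha/(\hat\alpha+\theta)$ and $g_i(x_i^*,0)>0$. Thus *every* population is responsible in the sense of [5], and the resource still vanishes as $M$ grows.

Table II evaluates (25) for the parameters used in [5]: $\theta=1$, $\hat\alpha=0.4$, $p=2$ and $q=2.1$. For comparison, a fixed responsible policy with $r=0.8$ gives the limiting level $0.276$ in the extraction game of [5].

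**Table II: Best level of a sustaining equilibrium**

| | $\beta=1$ | $\beta=10$ | $\beta=100$ |
|---|---|---|---|
| $M=10$ | 0.103 | 0.418 | 0.749 |
| $M=100$ | 0.010 | 0.088 | 0.391 |
| $M=1000$ | 0.001 | 0.010 | 0.087 |

Finally, suppose Assumption 2 fails with $w_1>A$. Let all other agents be greedy at their caps, and let agent 1 use (10) with load $w_1-A$ and level $\nu$. No deviation gives agent 1 more than $c_1(w_1-A)$, or agent $j\ne1$ more than $\hat\alpha_j$. Each agent already receives the fraction $\nu$ of its bound. For $\nu$ near $1$, the division of roles assumed in [4], [5] is thus an approximate equilibrium when one population can carry all the others.

## VI. Conclusion

We studied a hierarchical game in which the incentive policies of a multi-population commons are themselves strategic choices. When no population can offset all the others, a single inequality gives the levels of all sustaining equilibria. For comparable populations under the usual monotonicity assumption, the best level is of order $1/M$. The cause is that each population's response to scarcity makes extraction more attractive to the rest. Within this game, keeping the level away from zero requires policies whose rigidity grows with the number of agents.

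Three questions remain open. We have not treated mixed strategies. In the enlarged game, we have not treated equilibria whose outcomes fail to be linearly stable fixed points, such as persistent oscillations. Our agents also value only their harvest, and a direct benefit from the resource stock could support further equilibria in which some populations cooperate fully.
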